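# Regime Switching with Partial Monitoring: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent acts repeatedly while outcomes are generated by an unknown hidden Markov chain that she cannot influence. She competes with the optimal policy that knows the model. Zhou, Xiong, Chen and Gao proved regret $\tilde O(T^{2/3})$ for bandit feedback under rank conditions on the model. We drop the rank conditions and allow an arbitrary finite feedback structure. For each structure we determine the best exponent of $T$ in a regret bound that is polynomial in the number of hidden states and in the span of the value functions. The exponent is $0$, $1/2$, $2/3$ or $1$, according to an explicit criterion that differs from the classical one for partial monitoring. Censored inventory control and apple tasting move from $1/2$ to $2/3$, while bandits and posted pricing move from $1/2$ to $1$. For noisy signals with observed rewards, the exponent of a nontrivial problem is below $1$ exactly when one arm is less noisy than every other arm in the sense of Körner and Marton.

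## 1 Introduction

Many repeated decisions are made in an environment that moves between hidden regimes on its own. Zhou et al. (2020) modeled this as a bandit whose arms are all driven by one unobserved Markov chain. Their benchmark is the optimal policy that knows the model and maintains a belief about the regime. They assume an invertible transition matrix with positive entries and a mean reward matrix of full row rank. By separating exploration from exploitation, they obtain regret $O(T^{2/3}\sqrt{\log T})$.

Their result raises two questions. First, must the regimes be identifiable for this benchmark to be attainable? The rank condition already fails when there are more regimes than arms. Second, when is separate exploration, with its exponent $2/3$, really necessary?

The answers depend on the feedback, which varies across the applications that motivate the model. A trader sees all returns. A retailer sees demand only up to her stock. A seller sees only whether her price was accepted. We answer both questions for every finite feedback structure.

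**Our Contribution.** The main result is a classification (Theorem 1). Call an arm *revealing* if its signal determines the signal of every other arm. Such an arm need not identify the hidden state. When rewards are observed and no arm is always best, there are three cases.

- If a revealing arm is optimal for every outcome distribution, the exponent is $1/2$.
- If a revealing arm exists but revealing is sometimes costly, the exponent is $2/3$.
- If no arm is revealing, the exponent is $1$.

The theorem also covers unobserved rewards. Its lower bounds need only $O(\log^2T)$ hidden states. Table 1 gives examples.

On the algorithmic side, one procedure attains both sublinear rates. It predicts future signals and never identifies the regimes. For noisy signals it works as soon as one arm is less noisy than all others, even if that arm cannot simulate them. This condition is also necessary (Theorem 2).

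The main technical step is the $T^{2/3}$ lower bound. In every game with costly revelation, we construct a short problem with two exactly optimal policies whose observations no single optimal policy can reproduce. Repeating it gives exponentially many optimal ways to gather information. The environment rewards one of them, and the learner must pay to examine many at once.

| Feedback | i.i.d. outcomes | Hidden regimes (this paper) |
|---|---|---|
| Full information | 1/2 | 1/2 |
| Apple tasting | 1/2 | 2/3 |
| Censored newsvendor | 1/2 | 2/3 |
| Label-efficient prediction | 2/3 | 2/3 |
| Bernoulli bandit | 1/2 | 1 |
| Posted prices | 1/2 | 1 |

*Table 1: Optimal exponent of $T$. The last column concerns bounds polynomial in the number of states and the span.*

**Related Work.** For i.i.d. or adversarial outcomes and the best fixed arm as benchmark, finite games were classified by Bartók et al. (2011, 2014) and Lattimore and Szepesvári (2019). The same four exponents occur there, but the classes are determined by local and global observability.

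For partially observable Markov decision processes (POMDPs), positive results typically assume rank or revealing conditions (Liu et al., 2022; Xiong et al., 2022). The closest lower bounds are the combination lock of Krishnamurthy et al. (2016) and the $\Omega(T^{2/3})$ bound of Chen et al. (2023) for multi-step revealing POMDPs. From the latter we borrow the plan of setting exponentially many locks against a costly way to look. Those constructions choose their own actions, observations and rewards, and the actions drive the state. Ours must work inside an arbitrary given game, with a state that ignores the agent.

With full information, Han et al. (2024) predict hidden Markov processes without identifiability by using universal compression. Our estimator follows that approach. Converting Hellinger estimation error into regret is standard (Foster et al., 2021), and so is storing a parity in a hidden state (Mossel and Roch, 2005). Theorem 2 adapts techniques from secret-key agreement (Ahlswede and Csiszár, 1993).

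## 2 Partial Monitoring with Markovian Regime Switching

### 2.1 Problem Formulation

A *game* $G$ has arms $\mathcal I=\{1,\dots,I\}$, a finite outcome set $\mathcal Y$, rewards $r_i(y)\in[0,1]$ and signals $\phi_i(y)$. The agent knows $G$. We write $r_i(p)=\sum_y p(y)r_i(y)$.

An *instance* $\theta=(\xi,P,Q)$ consists of a Markov chain $\{M_t\}$ on $M$ states, with initial law $\xi$ and transition matrix $P$, and outcome laws $Q(\cdot|m)$. In period $t$ the outcome $Y_t$ is drawn from $Q(\cdot|M_t)$. The agent pulls $I_t$, earns $r_{I_t}(Y_t)$ and sees only $\phi_{I_t}(Y_t)$. The Bernoulli bandit of Zhou et al. has $\mathcal Y=\{0,1\}^I$ and $r_i(y)=\phi_i(y)=y_i$.

A belief is *reachable* if it is the conditional law of $M_{t+1}$ given some possible history of $t\ge0$ arms and signals. Starting from belief $b$, let $V_n(b)$ be the optimal expected reward over $n$ periods when $\theta$ is known. Let $V_n^i(b)$ be the expected reward from always pulling $i$. We make a single assumption.

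**Assumption 1 (Span at most $D$).** There are numbers $\rho^*,\rho^1,\dots,\rho^I$ such that, for all $n$, all $i$ and all reachable $b$,
$$|V_n(b)-n\rho^*|\le D,\qquad |V_n^i(b)-n\rho^i|\le D .$$

It covers the chains of Zhou et al., as well as episodic problems.

**Proposition 1.**

(i) If every entry of $P$ is at least $\epsilon$, then Assumption 1 holds with $D=1/\epsilon$.

(ii) If the outcomes form i.i.d. episodes of length $H$, then it holds with $D=2H$ and $\rho^*=V_H(\xi)/H$.

Let $\Theta(M,D)$ be the set of instances with at most $M$ states that satisfy Assumption 1, where $D\ge1$. Define
$$\mathcal R_T=T\rho^*-\mathbb E\sum_{t=1}^T r_{I_t}(Y_t),\qquad \mathcal R_T^*(M,D)=\inf_{\text{learners}}\ \sup_{\theta\in\Theta(M,D)}\mathcal R_T .$$
Learners may randomize and may know $M$, $D$ and $T$. The *regret exponent* of the game is
$$\alpha(G)=\inf\{a\ge0:\ \exists C\ \text{ such that }\ \mathcal R_T^*(M,D)\le C(MD)^CT^a\ \text{ for all }M,D,T\}.$$

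### 2.2 Reduction to Essential Arms

Write $j\succeq i$ if $\phi_i$ is a function of $\phi_j$. Arm $f$ is *revealing* if $f\succeq i$ for all $i$. Its signal is then equivalent to $\bar y=(\phi_i(y))_{i\in\mathcal I}$, the visible part of the outcome.

Arm $i$ is *redundant* if, for every distribution $p$, some other remaining arm $j\succeq i$ has $r_j(p)\ge r_i(p)$. Delete redundant arms one at a time until none is left. The remaining set $\mathcal E$ consists of the *essential* arms. It has two properties.

- **(E1)** For every $i\in\mathcal I$ and every $p$, some $j\in\mathcal E$ has $j\succeq i$ and $r_j(p)\ge r_i(p)$.
- **(E2)** For every $i\in\mathcal E$, some $p^i$ of full support has $r_i(p^i)>r_j(p^i)$ for all $j\in\mathcal E\setminus\{i\}$ with $j\succeq i$.

Property (E1) follows by transitivity. In (E2), a small perturbation gives full support.

The function $V_n$ is convex. By Jensen's inequality, a finer signal cannot lower the continuation value in the Bellman recursion. Hence, by (E1), some optimal deterministic policy uses only essential arms. Also by (E1), if a revealing arm exists then an essential revealing arm exists.

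The game is *trivial* if one arm maximizes $r_i(y)$ for every $y$. It is *observable* if $r_i(y)-r_j(y)$ depends only on $\bar y$ for all $i,j\in\mathcal E$. Every game in which the agent sees her reward is observable.

## 3 The Block Prediction Algorithm

### 3.1 The Algorithm

Partition the parameter cube into cells of side $1/(T^2(M+|\mathcal Y|))$. Choose one member of $\Theta(M,D)$ from each cell that contains one, and call the resulting set $\Theta_0$. Then
$$\log|\Theta_0|\le\Lambda:=(M+M^2+M|\mathcal Y|)\log\big(T^2(M+|\mathcal Y|)\big).$$
Fix an essential revealing arm $f$. For a law $\nu$ on outcome sequences, let $\nu^f$ be the law of the signals obtained by always pulling $f$.

**Algorithm 1** (block length $L$, exploration probability $\gamma$). For blocks $k=1,\dots,\lfloor T/L\rfloor$:

1. Compute the posterior $\omega_k$ on $\Theta_0$ from the uniform prior and all signals so far.
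2. For each $\theta$ in its support, compute the current belief $b_k^\theta$ and the conditional law $\nu_k^\theta$ of the next $L$ outcomes. Put $\bar\nu_k=\sum_\theta\omega_k(\theta)\nu_k^\theta$.
3. Choose $\hat\theta_k$ in the support to minimize $d_k(\theta)=\mathrm{KL}\big((\nu_k^\theta)^f\,\|\,\bar\nu_k^f\big)$.
4. With probability $\gamma$, pull $f$ throughout the block. Otherwise follow an $L$-period deterministic policy, using essential arms, that is optimal for $\hat\theta_k$ and its belief.

Play arbitrarily in leftover periods, and whenever every member of $\Theta_0$ has likelihood zero.

### 3.2 Discussion of the Algorithm

**Computations.** Like Zhou et al., we assume access to a planner for a known model. The set $\Theta_0$ has size exponential in $M$, so our claims are statistical and not computational.

**Dependence on the unknown parameters.** The algorithm uses only $M$, $D$ and $T$. It needs no singular values, and $\hat\theta_k$ need not converge to the true parameter.

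## 4 Regret Bounds

Throughout, $c,C>0$ denote constants that depend only on the game.

**Theorem 1 (Classification).** Let $G$ be any finite game.

**(a)** If $G$ is trivial, then $\mathcal R_T^*(M,D)\le D$ and $\alpha(G)=0$.

Now suppose that $G$ is not trivial.

**(b)** If $G$ is observable and every essential arm is revealing, then $\alpha(G)=1/2$, and
$$c\sqrt T\le\mathcal R_T^*(M,D)\le3\sqrt{\Lambda T}+5D .$$

**(c)** If $G$ is observable and some but not all essential arms are revealing, then $\alpha(G)=2/3$, and
$$c\,(T/\log T)^{2/3}\le\mathcal R_T^*(M,D)\le73\,(D\Lambda)^{1/3}T^{2/3}.$$
The lower bound holds when $T\ge C$ and $M,D\ge C\log T$.

**(d)** If $G$ is not observable or has no revealing arm, then $\alpha(G)=1$. When $T\ge C$ and $M,D\ge C\log^2T$,
$$\mathcal R_T^*(M,D)\ge c\,T/\log T .$$

Our second theorem concerns *noisy games*. Here arm $i$ emits a signal $Z_i$ through a known finite channel $W_i(\cdot|y)$. The reward is a $[0,1]$-valued function of the arm and the signal, and $r_i(y)$ denotes its mean.

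Arm $f$ is *least noisy* if $\mathsf I(A;Z_f)\ge\mathsf I(A;Z_i)$ for every arm $i$ and every joint law of a finite random variable $A$ and the outcome. Here $\mathsf I$ is mutual information. By Körner and Marton (1977), this is equivalent to
$$\mathrm{KL}(pW_f\|qW_f)\ge\mathrm{KL}(pW_i\|qW_i)\quad\text{for all }i,p,q.\tag{1}$$

**Theorem 2 (Noisy signals).** Let $G$ be a nontrivial noisy game. If it has a least noisy arm, then $\mathcal R_T^*(M,D)\le73(D\Lambda)^{1/3}T^{2/3}$. Otherwise $\alpha(G)=1$.

**Remark 1 (Scope).** The lower bounds use i.i.d. episodes. They do not exclude faster rates whose constants are superpolynomial in $M$ and $D$. They also say nothing about the rate under the rank conditions of Zhou et al.

**Remark 2 (Positive transitions).** Episodic chains have zero transition probabilities. For bandits the obstruction persists without them, so the rank conditions of Zhou et al. cannot simply be deleted.

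**Proposition 2.** For large $T$, every learner has regret at least $cT/\log^2T$ on some two-armed Bernoulli instance with $O(\log T)$ states, means in $(0,1)$, and all transition probabilities at least $c/\log^2T$.

## 5 Examples

**Inventory.** Demand $y$ and order quantity $i$ lie in $\{0,\dots,n\}$, and the signal is $\min(i,y)$. The reward is the rescaled profit, with a positive unit cost below the price. Order $n$ is revealing. Order $0$ is essential and not revealing. Hence $\alpha=2/3$, although regret against the best fixed order is $\tilde O(\sqrt T)$ even for adversarial demand (Lugosi et al., 2017). Apple tasting is the case $n=1$.

**Pricing.** The valuation $y$ lies in $\{0,\dots,n\}$ and the price $i$ in $\{1,\dots,n\}$, with $n\ge2$. The signal is $\mathbf 1\{y\ge i\}$ and the reward is the rescaled revenue. No price is revealing, so $\alpha=1$.

**A noise threshold.** Take a nontrivial game with binary outcomes and two arms. One arm flips the outcome with probability $1/4$. The other erases it with probability $e<1$. The erasing arm can simulate the flipping arm exactly when $e\le1/2$, and is less noisy exactly when $e\le3/4$ (Nair, 2010). The flipping arm is never least noisy, as point masses in (1) show. Thus $\alpha\le2/3$ for $e\le3/4$, and $\alpha=1$ for $e>3/4$.

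## 6 Analysis: Proof Sketch for Theorem 1

Two results carry the argument. Complete proofs are in the appendix.

In an observable game with essential revealing arm $f$, let $\pi$ be a deterministic $L$-period policy that uses essential arms. Put
$$F_\pi=\sum_{t=1}^L\big(r_{I_t}(Y_t)-r_f(Y_t)\big).$$
This is a function of $\bar Y_1,\dots,\bar Y_L$.

**Proposition 3 (Variance of an optimal policy).** If $\pi$ is optimal for an instance in $\Theta(M,D)$ and a reachable belief, then $\operatorname{Var}(F_\pi)\le17DL$ under that instance and belief.

A *stage* is a law on $\mathcal Y^h$. A *stage policy* is a deterministic $h$-period policy. Its *transcript* is its sequence of arms and signals.

**Proposition 4 (Incomparable optimal policies).** In case (c), there is a stage of full support with two optimal stage policies $\pi^1,\pi^2$ such that no optimal stage policy has a transcript that determines both of their transcripts.

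*Step 1: Upper bounds.* The total prediction error over revealing blocks is at most $\Lambda$. By Proposition 3, an error $d$ in a block costs $O(\sqrt{DLd}+Ld)$. Cutting the horizon into blocks costs $D$ per block.

*Step 2: Making information valuable.* In any nontrivial game, one hidden bit can be made worth an arbitrarily large reward. It suffices to let the bit tilt a long run of outcomes slightly.

*Step 3: Hiding the valuable information.* An episode has $O(\log T)$ stages, and the valuable bit is a parity with one bit from each stage. A secret key selects these bits. Without a revealing arm, every policy learns almost nothing about the parity for most keys. With a revealing arm, Proposition 4 gives the same conclusion for every policy that plays all stages optimally.

## 7 Conclusion and Open Questions

We have determined the polynomial regret exponent of every finite game with deterministic signals under hidden regime switching, and characterized the learnable noisy games with observed rewards. Identifying the regimes is unnecessary when one arm is at least as informative as all the others.

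Three questions remain. Can a noisy game have an exponent strictly between $1/2$ and $2/3$? Does the whole classification persist for positive transition matrices, with bounds polynomial in $1/\epsilon$? What is the optimal dependence on $M$ and $D$ in case (c)?

## References

- R. Ahlswede and I. Csiszár. Common randomness in information theory and cryptography I: Secret sharing. *IEEE Trans. Inf. Theory*, 1993.
- G. Bartók, D. Pál, and C. Szepesvári. Minimax regret of finite partial-monitoring games in stochastic environments. *COLT*, 2011.
- G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
- F. Chen, H. Wang, C. Xiong, S. Mei, and Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333, 2023.
- D. J. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
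- Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.
- R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
- J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, North-Holland, 1977.
- A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- T. Lattimore and C. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. *ALT*, 2019.
- Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- G. Lugosi, M. Markakis, and G. Neu. On the hardness of inventory management with censored demand data. arXiv:1710.05739, 2017.
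- E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
- C. Nair. Capacity regions of two new classes of two-receiver broadcast channels. *IEEE Trans. Inf. Theory*, 2010.
- Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.
- Y. Xiong, N. Chen, X. Gao, and X. Zhou. Sublinear regret for learning POMDPs. *Prod. Oper. Manag.*, 2022.
- X. Zhou, Y. Xiong, N. Chen, and X. Gao. Regime switching bandits. arXiv:2001.09390, 2020.

# Appendix

## A Proof of Proposition 1

(i) The case $M=1$ is immediate, so let $M\ge2$ and let $u$ be uniform on the states. Each transition can be generated by drawing the next state from $u$ with probability $M\epsilon$, whatever the current state. The first such draw comes after $1/(M\epsilon)$ periods on average. From then on, no policy earns more than $V_n(u)$ in expectation. Hence
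$$V_n(b)\le V_n(u)+\frac1{M\epsilon}\quad\text{for every }b .$$

For any belief $b$ we can write $u=b/M+(1-1/M)b'$ with $b'$ a belief. Convexity and the last bound, applied to $b'$, give $V_n(b)\ge V_n(u)-(M-1)/(M\epsilon)$. Therefore $\max V_n-\min V_n\le1/\epsilon$.

The sequence $\max V_n$ is subadditive and $\min V_n$ is superadditive. By Fekete's lemma they have a common growth rate $\rho^*$, with $\min V_n\le n\rho^*\le\max V_n$. The same proof applies to $V_n^i$.

(ii) A window of $n$ periods consists of complete episodes and fewer than $2H$ other periods. By independence, each complete episode contributes exactly $V_H(\xi)$ to the optimum. Each other period contributes an amount in $[0,1]$. The same argument applies to $V_n^i$. ∎

## B Upper Bounds in Theorem 1

In case (a), always pulling the dominant arm earns $V_T(\xi)\ge T\rho^*-D$.

### B.1 Proof of Proposition 3

Let $R_t=r_{I_t}(Y_t)-r_f(Y_t)\in[-1,1]$ and
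$$X_t=\mathbb E\Big[\sum_{s>t}R_s\,\Big|\,\bar Y_1,\dots,\bar Y_t\Big]-(L-t)(\rho^*-\rho^f).$$
The belief given $\bar Y_1,\dots,\bar Y_t$ is reachable, because $f$ is revealing. The continuation of $\pi$ is some policy from that belief. So Assumption 1 gives $X_t\le2D$.

Given its own history, the continuation of $\pi$ is almost surely optimal. So Assumption 1 also gives $\mathbb EX_t\ge-2D$. Thus $2D-X_t$ is nonnegative with mean at most $4D$.

Since $R_t$ is a function of $\bar Y_1,\dots,\bar Y_t$,
$$\operatorname{Cov}\Big(R_t,\sum_{s>t}R_s\Big)=-\mathbb E\big[(R_t-\mathbb ER_t)(2D-X_t)\big]\le8D .$$
Hence $\operatorname{Var}(F_\pi)\le L+16DL\le17DL$. ∎

### B.2 Cases (b) and (c)

*Step 1: Reduction to $\Theta_0$.* By coupling, two instances in the same cell give laws of $(Y_1,\dots,Y_T)$ within total variation $1/T$. The expected reward of any policy therefore differs by at most $1$ between them, and its regret by at most $2D+2\le4D$. We may assume that the true instance $\theta$ lies in $\Theta_0$, and add $4D$ at the end.

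*Step 2: Prediction error.* The law of the whole history under $\theta$ has divergence at most $\Lambda$ from the uniform mixture of these laws over $\Theta_0$. In the chain rule, block $k$ contributes $d_k:=d_k(\theta)$ when it is played with revealing arms, and a nonnegative amount otherwise.

*Step 3: Case (b).* Take $L=1$ and $\gamma=0$. Every arm pulled is essential, hence revealing, so $\sum_t\mathbb Ed_t\le\Lambda$.

Let $p_t$ be the true law of $Y_t$ given $\bar Y_1,\dots,\bar Y_{t-1}$, and let $i_t^*\in\mathcal E$ be optimal for $p_t$. No policy earns more than $\mathbb E\,r_{i_t^*}(p_t)$ in period $t$.

The function $r_{i_t^*}-r_{I_t}$ depends only on $\bar y$, is bounded by $1$ in absolute value, and has nonpositive mean under $\hat\theta_t$. Since $d_t(\hat\theta_t)\le d_t$, two applications of Pinsker's inequality bound its true mean by $2\sqrt{2d_t}$. By Cauchy–Schwarz,
$$\mathcal R_T\le D+2\sqrt{2\Lambda T}.$$
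Adding $4D$ proves the upper bound in (b).

*Step 4: Case (c).* Step 2 gives $\sum_k\mathbb Ed_k\le\Lambda/\gamma$.

For two laws put $d_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $d_H^2\le\mathrm{KL}$. Suppose $|F|\le L$. Sum $F-\mathbb E_pF$ against the identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ and apply Cauchy–Schwarz. This gives
$$|\mathbb E_qF-\mathbb E_pF|\le2L\,d_H^2(p,q)+2\,d_H(p,q)\sqrt{\operatorname{Var}_pF}.\tag{2}$$

Fix a block. For each policy $\pi$ that uses essential arms, data processing gives
$$\mathrm{KL}\big(\text{law of }F_\pi\text{ under }\nu\ \big\|\ \text{law of }F_\pi\text{ under }\nu'\big)\le\mathrm{KL}(\nu^f\|\nu'^f).\tag{3}$$
By the triangle inequality through $\bar\nu_k$, the laws of $F_\pi$ under $\theta$ and $\hat\theta=\hat\theta_k$ are within Hellinger distance $2\sqrt{d_k}$.

Let $\pi^*$ and $\hat\pi$ be the optimal block policies for these two models at their current beliefs. Both beliefs are reachable. Since $\mathbb E_{\hat\theta}F_{\pi^*}\le\mathbb E_{\hat\theta}F_{\hat\pi}$,
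$$\mathbb E_\theta F_{\pi^*}-\mathbb E_\theta F_{\hat\pi}\le(\mathbb E_\theta-\mathbb E_{\hat\theta})F_{\pi^*}+(\mathbb E_{\hat\theta}-\mathbb E_\theta)F_{\hat\pi}\le16Ld_k+33\sqrt{DLd_k}.$$
Here we applied (2) to each term, taking the variance under the model for which that policy is optimal, and used Proposition 3.

The left side is the shortfall of $\hat\pi$ from $V_L(b_k^\theta)$, which is at least $L\rho^*-D$. Adding the exploration blocks and the leftover periods gives
$$\mathcal R_T\le L+\frac{DT}L+\gamma T+\frac{16L\Lambda}\gamma+33\sqrt{\frac{DT\Lambda}\gamma}.$$

If $D\Lambda>T$, the claimed bound is trivial. Otherwise take $\gamma=(D\Lambda/T)^{1/3}$ and $L=\lceil D/\gamma\rceil$. Then $L\le L\Lambda/\gamma\le2\gamma T$ and $\sqrt{DT\Lambda/\gamma}=\gamma T$, so the right side is at most $69\gamma T$. Finally $4D\le4\gamma T$. ∎

## C Lower Bounds in Theorem 1

Throughout, $G$ is nontrivial. We include the learner's random seed in her history, so that she acts deterministically given the history.

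Our instances consist of i.i.d. episodes of some length $H$. Put $K=\lfloor T/H\rfloor$. By Proposition 1(ii), these instances have span at most $2H$, and $\mathcal R_T$ is at least the regret over the first $K$ episodes minus $H$.

### C.1 Wagers

Let $g(p)=\max_ir_i(p)$ and $\Delta_i(p)=g(p)-r_i(p)$. The function $g$ is not affine. Otherwise, for an arm $i$ optimal at an interior point, $\Delta_i$ would be a nonnegative affine function with an interior zero. It would then vanish identically, and $G$ would be trivial.

Being convex and piecewise linear, $g$ therefore has a kink along some interior segment. So there are a law $q_0$ of full support, a vector $v$ with $\sum_yv(y)=0$ and $|v|\le q_0/2$, and numbers $a$ and $\kappa>0$, such that $q_s=q_0+sv$ satisfies
$$g(q_s)=g(q_0)+as+\kappa|s|,\qquad|s|\le1.\tag{4}$$

Let $i_\pm$ be optimal at $q_{\pm1/2}$. By the same affine argument, $i_\pm$ is optimal at $q_{\pm s}$ for all $s\in[0,1]$. Its gap at $q_{\mp s}$ is then $2\kappa s$. Bounding $\mathrm{KL}$ by $\chi^2$ gives
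$$\mathrm{KL}(q_s\|q_{s'})\le(s-s')^2/2.\tag{5}$$

Suppose $Y_t$ is drawn from a law $p_t$, given everything drawn before it. We call $\mathbb E\Delta_{I_t}(p_t)$ the *loss* in period $t$. Since $\mathbb Eg(p_t)$ does not depend on the policy, maximizing reward is the same as minimizing loss.

A *wager* of size $\ell\in\mathbb N$ and intensity $\lambda\in[0,1]$ on a sign $\sigma$ consists of $\ell^2$ independent outcomes with law $q_{\lambda\sigma/(2\ell)}$. The intensity is $1$ unless stated otherwise.

A wager on a finite-valued variable $X$ is a sequence of such wagers, one for each value $x$ in a fixed order. The sign for $x$ is $+1$ exactly when $X=x$.

An agent who knows $X$ loses nothing by using the arms $i_\pm$, even if she does not know the intensity. At intensity $0$, neither of these arms loses anything.

**Lemma 1.** In a wager of size $\ell$ and intensity $1$, the losses of any fixed policy under two different values of the sign, or of $X$, sum to at least $\kappa\ell/2$.

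*Proof.* Consider a sign, and let $s=1/(2\ell)$. By (5) and Pinsker's inequality, the two laws of the $\ell^2$ outcomes are within total variation $1/2$. So in each period the two laws of the arm have overlap at least $1/2$. By (4), every arm has $\Delta_i(q_s)+\Delta_i(q_{-s})\ge\kappa/\ell$. Summing over the $\ell^2$ periods proves the claim.

For a variable $X$, apply this to the first wager at which the two sign sequences differ. The earlier wagers have the same law under both values and act only as randomization. ∎

Take $\ell=\lfloor\sqrt T\rfloor$ and the two i.i.d. instances $q_{\pm1/(2\ell)}$. Lemma 1 gives the lower bound in (b).

### C.2 Games That Are Not Observable

An episode draws $Y_1\sim p$. Then, for each $i\in\mathcal E$, it runs a wager on $\phi_i(Y_1)$ with intensity $\lambda_i$. Choose the common size $\ell$ so that $\min_yp^i(y)\,\kappa\ell/2>1$ for every law $p^i$ in (E2).

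The best expected episode reward with first arm $j$ has the form $r_j(p)+B_j(p,\lambda)$. The function $B_j$ is continuous and depends on $p$ only through the law of $\bar Y_1$. Also $B_j\ge B_i$ when $j\succeq i$. So by (E1), some essential arm is always an optimal first arm.

Each $i\in\mathcal E$ is an optimal first arm when $p=p^i$, $\lambda_i=1$ and the other intensities vanish. To see this, compare the total losses.

- Starting with $i$ gives loss $\Delta_i(p^i)\le1$.
- Any other essential $j\succeq i$ loses more in period 1, by (E2).
- Any $j\not\succeq i$ confuses two outcomes with different values of $\phi_i$, and loses more than $1$ by Lemma 1.

Call two essential arms equivalent if their reward difference depends only on $\bar y$. There are at least two classes. For each class, consider the pairs $(p,\lambda)$, with $p$ of full support, at which some member of the class is an optimal first arm. These finitely many sets are nonempty and relatively closed, and they cover a connected space. Hence two of them meet.

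So at some $(p,\lambda)$, two inequivalent arms $i,j$ are both optimal, with episode value $V$ say. There are $y,y'$ with $\bar y=\bar y'$ on which $r_i-r_j$ differs. Choose a small multiple $u$ of $\mathbf 1_y-\mathbf 1_{y'}$ such that $p\pm u$ are laws and $(r_i-r_j)(u)>0$.

The three instances $p$ and $p\pm u$ give the learner the same law of arms and signals. In each episode, her expected rewards under $p+u$ and $p-u$ therefore sum to twice her reward under $p$, which is at most $2V$. The optimal values are at least $V+r_i(u)$ and $V-r_j(u)$. The two regrets thus sum to at least $K(r_i-r_j)(u)$. This is linear regret with $M$ and $D$ constant. ∎

### C.3 Parities

Consider a stage together with finitely many signs $(\sigma_u)_{u\in\mathcal U}$, jointly distributed with its outcomes. The *leak* of a stage policy $\pi$ with transcript $S$ is
$$\beta(\pi)=\frac1{|\mathcal U|}\sum_u\mathbb E\big[\mathbb E[\sigma_u|S]^2\big].$$
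It equals $1$ exactly when $S$ determines every sign almost surely.

Begin each episode with $n$ independent copies of the stage. A *key* $w\in\mathcal U^n$ defines the parity $\chi_w=\prod_{j=1}^n\sigma_{w_j}^{(j)}$. Let $\psi_w$ be its conditional mean given the learner's history at the end of these stages. We write $\psi_{w,k}$ for its value in episode $k$. Given her earlier history, the learner plays stage $j$ with some stage policy $\pi_j$.

**Lemma 2.** Let $\Pi$ be a set of stage policies with leak at most $\beta$. Then
$$\mathbb E\big[\mathbf 1\{\pi_1,\dots,\pi_n\in\Pi\}\operatorname{avg}_w\psi_w^2\big]\le\beta^n .$$

*Proof.* The likelihood of the transcripts $S_1,\dots,S_n$ factors over the stages, so the stages remain independent given the history. Hence $\psi_w=\prod_j\mathbb E_{\pi_j}[\sigma_{w_j}|S_j]$, and
$$\operatorname{avg}_w\psi_w^2=\prod_j\operatorname{avg}_u\mathbb E_{\pi_j}[\sigma_u|S_j]^2 .$$
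Given the history before stage $j$, the $j$th factor has mean $\beta(\pi_j)$. Condition successively, starting from $j=n$. ∎

The rest of each episode will depend on the stages only through $\chi_w$. A hidden state can record the position in the episode, the outcomes of the current stage (drawn in advance) and the running parity. So $2H|\mathcal Y|^h$ states suffice.

### C.4 Games with No Revealing Arm

**Lemma 3.** Suppose that every stage policy has leak at most $\beta$, where $\beta^{n/2}\le1/(2T)$. Suppose also that each sign can be guessed from the transcript of some stage policy with error probability at most $1/(64n)$. Put $\ell=\lceil64nh/\kappa\rceil$ and $H=nh+\ell^2$. Then
$$\mathcal R_T^*\big(2H|\mathcal Y|^h,\,2H\big)\ge\lfloor T/H\rfloor\,\kappa\ell/32-H .$$

*Proof.* In instance $w$, each episode ends with a wager of size $\ell$ on $\chi_w$. In instance $0$, the wager is on an independent fair sign. Let $\mathbb P_w$ and $\mathbb P_0$ be the laws of the history over $K$ episodes.

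The conditional laws of the signals agree during the stages. In the wager of episode $k$, they differ by at most $|\psi_{w,k}|/2$ in total variation. Coupling gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_w)\le\tfrac12\sum_k\mathbb E_0|\psi_{w,k}| .$$
By Lemma 2 and Cauchy–Schwarz, some key has $\sum_k\mathbb E_0|\psi_{w,k}|\le K\beta^{n/2}\le1/2$. For this key, $\mathbb E_w|\psi_{w,k}|\le3/4$ for every $k$.

Just before a wager, each value of the sign has conditional probability at least $(1-|\psi_{w,k}|)/2$. By Lemma 1, the learner loses at least $\kappa\ell/16$ per wager in expectation.

A policy that knows $w$ can guess $\chi_w$ with error probability at most $1/64$. A wrong guess loses $\kappa\ell$. During the stages this policy earns at most $nh\le\kappa\ell/64$ less than the learner. Its advantage per episode is therefore at least $\kappa\ell/32$. ∎

Suppose now that no arm is revealing. Take $h=1$ and $Y_1\sim q_0$. For each arm $j$ and signal $z$, define a sign equal to $+1$ exactly when $\phi_j(Y_1)=z$. Arm $j$ determines this sign. No arm determines all the signs, so the largest leak is below $1$.

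Lemma 3 applies with $n=\Theta(\log T)$. It gives regret at least $cT/\log T$ with $M,D=O(\log^2T)$. Together with Section C.2, this proves (d). ∎

### C.5 Proof of Proposition 4

Let $i$ be essential and not revealing, and put $p=p^i$. By (E1) and (E2), every revealing arm is strictly suboptimal at $p$. Let $c_*>0$ be the smallest gap of a revealing arm at $p$, attained by $f$.

For $\lambda\in[0,1]$, define a stage as follows. Draw $Y_1,Y_2,Y_3$ independently from $p$, and write $X_t=\bar Y_t$. Then run, in order,

1. a wager on $X_1$ with intensity $\lambda$;
2. a wager on $X_2$ with intensity $1$;
3. a wager on $X_3$ with intensity $\mathbf 1\{X_1\ne X_2\}$.

All three have size $\ell$, chosen so that $(\min_yp(y))^3\kappa\ell/2>3$. The stage has full support. Pulling $f$ three times, and then the correct arms $i_\pm$, gives loss $3c_*\le3$.

*Step 1: Forced observations.* Every stage policy with loss at most $3$ pulls a revealing arm

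- **(S1)** in period 1, if $\lambda=1$;
- **(S2)** in period 2, always;
- **(S3)** in period 3, whenever $X_1\ne X_2$.

Suppose one of these fails, in period $t$. Then there are two triples $(y_1,y_2,y_3)$ that differ only in coordinate $t$, have different values of $X_t$, and give the wager on $X_t$ intensity $1$, while producing the same first three arms and signals. The wagers that precede the wager on $X_t$ have the same law under both triples. By Lemma 1, the loss is at least $(\min_yp(y))^3\kappa\ell/2>3$, a contradiction.

*Step 2: An exact tie.* Let $\mathcal L_1(\lambda)$ be the least loss among stage policies whose first arm is revealing. Let $\mathcal L_2(\lambda)$ be the least loss among the others. Each is a minimum of finitely many continuous functions.

By (S1), $\mathcal L_1(1)\le3<\mathcal L_2(1)$.

By (S2), $\mathcal L_1(0)\ge2c_*$. At $\lambda=0$, pulling an arm optimal for $p$, then $f$ twice, and then the arms $i_\pm$ loses exactly $2c_*$. So $\mathcal L_2(0)\le\mathcal L_1(0)$.

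By the intermediate value theorem, $\mathcal L_1(\lambda)=\mathcal L_2(\lambda)$ for some $\lambda$. Fix this $\lambda$, and let $\pi^1,\pi^2$ attain the two minima. Both are optimal.

*Step 3: What the two policies see.* The transcript of $\pi^1$ determines $X_1$. The first arm of $\pi^2$ gives the same signal for two values $x\ne x'$ of $X_1$. Consider the event
$$\Omega=\{X_1=X_2=x\}.$$
After two periods, $\pi^2$ cannot distinguish $\Omega$ from $\{X_1=x',X_2=x\}$. By (S3), it pulls a revealing arm in period 3 on $\Omega$.

*Step 4: No optimal policy sees both.* Suppose that an optimal stage policy $\pi$ has a transcript that determines both transcripts.

Its first arm must be revealing. Otherwise we could change $Y_1$ alone so as to change the transcript of $\pi^1$ but not that of $\pi$. By (S2), its second arm is also revealing. So after two periods $\pi$ knows whether $\Omega$ has occurred.

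On $\Omega$, its third arm must be revealing. Otherwise we could change $Y_3$ alone so as to change the transcript of $\pi^2$ but not that of $\pi$. This pull loses at least $c_*$.

However, on $\Omega$ the third wager has intensity $0$, and $X_1,X_2$ are known. Pulling an arm optimal for $p$, followed by the arms $i_\pm$, would lose nothing from period 3 onward. Since $\Omega$ has positive probability, $\pi$ is not optimal. ∎

### C.6 The Lower Bound in Case (c)

Use the stage of Proposition 4. As signs, take all $\pm1$-valued functions of the transcript of $\pi^1$ and all those of the transcript of $\pi^2$, viewed as functions on $\mathcal Y^h$.

There are finitely many stage policies. By Proposition 4, the optimal ones have leak at most some $\beta\in(0,1)$. The others are suboptimal by at least some $c_0>0$.

Choose $n=\Theta(\log T)$ with $\beta^n\le1/T$, and put $H=nh+1$ and $\delta=K^{-1/3}/4$. In instance $w$, the last outcome of each episode has law $q_{\delta\chi_w}$. In instance $0$ it has law $q_0$. All these instances have $M,D=O(\log T)$.

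Let $N$ count the episodes in which the learner uses a nonoptimal stage policy. In instance $0$, her regret over the $K$ episodes is at least $c_0\mathbb E_0N$. If $\mathbb E_0N\ge K^{2/3}$, we are done.

Otherwise, put $\Psi_w=\sum_k\psi_{w,k}^2\in[0,K]$. By Lemma 2, some key satisfies
$$\mathbb E_0\Psi_w\le\mathbb E_0N+K\beta^n\le2K^{2/3}.$$
In instance $w$, the last outcome of episode $k$ has conditional law $q_{\delta\psi_{w,k}}$ given the history. The chain rule, data processing and (5) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le\tfrac12\delta^2\,\mathbb E_0\Psi_w\le\tfrac1{16}.$$
Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_w)\le1/4$. For $K\ge512$ it follows that $\mathbb E_w\Psi_w\le2K^{2/3}+K/4\le K/2$.

A policy that knows $w$ uses $\pi^1$ or $\pi^2$ in stage $j$, whichever determines the sign $\sigma_{w_j}$. It plays every stage optimally and learns $\chi_w$ exactly. By (4), its expected reward in the last period is
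$$g(q_0)+a\delta\,\mathbb E\chi_w+\kappa\delta .$$
The learner earns no more than this policy in the stages. In the last period she earns at most
$$\mathbb E_w\,g(q_{\delta\psi_{w,k}})=g(q_0)+a\delta\,\mathbb E\chi_w+\kappa\delta\,\mathbb E_w|\psi_{w,k}| .$$
Since $1-|\psi|\ge(1-\psi^2)/2$, her regret over the $K$ episodes is at least
$$\frac{\kappa\delta}2\,(K-\mathbb E_w\Psi_w)\ge\frac\kappa{16}K^{2/3}.$$
As $K=\Theta(T/\log T)$, this completes the proof of Theorem 1. ∎

## D Proof of Theorem 2

### D.1 Upper Bound

The less-noisy order is known to tensorize (Polyanskiy and Wu, 2017). We need a version for adaptive policies. Write $\nu^\pi$ for the law of the transcript of $\pi$.

**Lemma 4.** If $f$ is least noisy, then $\mathrm{KL}(\nu^\pi\|\nu'^\pi)\le\mathrm{KL}(\nu^f\|\nu'^f)$ for every deterministic policy $\pi$ and all laws $\nu,\nu'$ on $\mathcal Y^L$.

*Proof.* Let $\pi_t$ follow $\pi$ for $t$ periods and then pull $f$. Let $Z_{-t}$ denote the signals of all periods other than $t$. The joint law of $(Z_{-t},Y_t)$ is the same under $\pi_t$ and $\pi_{t-1}$.

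Given this pair, the signal in period $t$ passes through $W_{I_t}$ under $\pi_t$, and through $W_f$ under $\pi_{t-1}$. The arm $I_t$ is a function of $Z_{-t}$.

Apply the chain rule with $Z_{-t}$ first. Then apply (1) to the conditional laws of $Y_t$ given $Z_{-t}$ under $\nu$ and $\nu'$. This shows that the divergence for $\pi_t$ is at most that for $\pi_{t-1}$. Iterate from $t=L$ down to $t=1$. ∎

Run Algorithm 1 with this $f$ and with all arms allowed. Let $F_\pi$ now be the realized total reward, which is a function of the transcript. Lemma 4 gives (3).

Proposition 3 also holds. In its proof, take $R_t$ to be the realized reward, condition on the transcript, and center by $(L-t)\rho^*$. Assumption 1 then gives $|X_t|\le D$ directly. Steps 1, 2 and 4 of Section B.2 now apply unchanged, with the exploration blocks as the revealing blocks. ∎

### D.2 Lower Bound

The proofs of Lemmas 1–3 remain valid for noisy signals. We construct a stage for Lemma 3. In this section, logarithms and the entropy $\mathsf H$ are in bits.

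No arm is least noisy. So for each arm $k$ there is a joint law $\mu_k$ of $(A,Y)$ for which the numbers $e_k(j)=\mathsf H_{\mu_k}(A|Z_j)$ satisfy
$$e_k(k)>e_k:=\min_je_k(j).$$
By continuity we may use a common alphabet for $A$ and give each $\mu_k$ full support. Choose $\eta>0$ such that $e_k(k)\ge e_k+5I^2\eta$ for all $k$.

*The stage.* In each of $B$ periods, independently draw a uniform label $J_t\in\mathcal I$ and then $(A_t,Y_t)\sim\mu_{J_t}$. Let $X_k$ be the word with $A_t$ in the positions labeled $k$ and blanks elsewhere, encoded in $O(B)$ bits.

Put $m_k=\lceil B(e_k/I+2\eta)\rceil$, and draw independent uniform matrices $\Gamma_k$ over $\mathbb F_2$ with $m_k+1$ rows. The last bit of $\Gamma_kX_k$ defines the sign $\sigma_k$.

The stage then transmits a message containing the labels, the matrices, and the first $m_k$ bits of each $\Gamma_kX_k$. Some channel has two distinct rows, say at $y$ and $y'$, since otherwise every arm would be least noisy. Each message bit is sent by repeating $y$ or $y'$ for $B$ periods. Pulling that arm recovers the whole message except with probability $e^{-\Omega(B)}$. The stage has length $h=O(B^3)$.

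*Conditional probabilities.* Fix a stage policy. Let $\mathcal F$ consist of the labels and the first $B$ arms and signals. Given $\mathcal F$, the variables $A_t$ are independent, and
$$\Sigma_k:=-\log\mathbb P(X_k|\mathcal F)=-\sum_{t\le B}\mathbf 1\{J_t=k\}\log\mathbb P_{\mu_k}(A_t\mid\text{signal of arm }I_t).$$
The summands are bounded, by full support. Given the past, the $t$th summand has mean $e_k(I_t)/I$. By Azuma's inequality, except with probability $e^{-\Omega(B)}$,
$$\Big|\Sigma_k-\sum_{t\le B}e_k(I_t)/I\Big|\le\eta B\quad\text{for all }k.\tag{6}$$

*Each sign can be guessed.* To guess $\sigma_k$, pull an arm attaining $e_k$ for $B$ periods and then read the message. Under (6), $X_k$ is one of the at most $2^{B(e_k/I+\eta)}$ words whose conditional probability is at least $2^{-B(e_k/I+\eta)}$. Each wrong word matches the $m_k$ published bits with probability $2^{-m_k}$. So $X_k$, and hence $\sigma_k$, is recovered except with probability $e^{-\Omega(B)}$.

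*Every policy misses a sign.* Let $k$ be the arm pulled most often in the first $B$ periods. It is determined by the transcript and is pulled at least $B/I$ times. Under (6),
$$\Sigma_k\ge s:=B(e_k/I+4\eta).$$
So the law of $X_k$ given $\mathcal F$ is the sum of a measure $\mu$ with atoms at most $2^{-s}$ and a remainder of expected mass $e^{-\Omega(B)}$.

We now use the leftover hashing argument (Impagliazzo et al., 1989). Distinct words collide under $\Gamma_k$ with probability $2^{-m_k-1}$. Hence the expected squared $\ell_2$ distance between the image of $\mu$ and the flat measure of the same mass is at most $\sum_x\mu(x)^2\le2^{-s}$. The expected $\ell_1$ distance is therefore at most
$$2^{(m_k+1-s)/2}\le2^{1-\eta B}.$$
The other words are independent of $X_k$ given $\mathcal F$. It follows that
$$\mathbb E\,\big|\mathbb E[\sigma_k\mid\mathcal F,\text{message}]\big|\le e^{-\Omega(B)}.$$

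The full transcript is generated from $\mathcal F$, the message and independent noise. So the same bound holds given the transcript. For large $B$, every stage policy therefore has leak at most $1-1/(2I)$.

Apply Lemma 3 with $n=\Theta(\log T)$ and with $B$ a sufficiently large multiple of $\log n$. Then $h=O((\log\log T)^3)$, so $M$ and $D$ are $T^{o(1)}$, while the regret is $T^{1-o(1)}$. Hence $\alpha(G)=1$. ∎

## E Proof of Proposition 2

Let $n=\lceil2\log_2T\rceil$, $\eta=n/(n+1)$ and $w\in\{1,2\}^n$. The states are triples $(j,s,s')\in\{1,\dots,n+1\}\times\{\pm1\}^2$. With probability $\eta$, the chain moves to $(j+1,s',s'')$, with $j$ read cyclically and $s''$ a fresh fair sign. Otherwise it resets to a uniform state. Every transition probability is at least $1/(4(n+1)^2)$. The chain starts from the uniform law, which is stationary.

Code the rewards as $\pm1$. Arm $w_1$ has mean $\eta s'$ at $j=1$. Arm $w_j$ has mean $\eta ss'$ at $2\le j\le n$. The other arm has mean $0$ in both cases. At $j=n+1$, arms $1$ and $2$ have means $\eta s$ and $-\eta s$.

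Fix an arm sequence and a nonempty set of periods, and condition on the values of $j$ and on the resets. The product of the rewards in these periods has nonzero mean only if all the fair signs cancel. This forces the earliest period to have $j=1$ and arm $w_1$. Its sign $s'$ then forces the next period into the set, with $j=2$ and arm $w_2$, and so on. Hence the arm sequence must contain $w$ as a consecutive block.

Histories that avoid $w$ therefore have the same probabilities as under independent fair rewards. Under fair rewards, some $w$ is played with probability at most $T2^{-n}\le1/T$. For this $w$, the learner earns at most $T/2+1$ on the original $\{0,1\}$ scale.

A policy that knows $w$ repeats the following cycle. It pulls $w_1,\dots,w_n$, and then pulls arm $1$ or arm $2$ according to whether the product of these $n$ rewards is $+1$ or $-1$. The first $n$ rewards have mean zero. By the same cancellation argument, the last has mean $\eta^{2n+1}/(n+1)$, contributed by the cycles that start at $j=1$ and contain no reset. Thus $\rho^*\ge1/2+c/n^2$, and the regret is at least $cT/\log^2T$ for large $T$. ∎
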